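# Exact performance limits for linearly constrained optimization with sector-bounded gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control techniques produce optimization algorithms together with their convergence guarantees, but a feasible design need not be the fastest one. A recent design for equality-constrained problems retains the rate of unconstrained gradient descent when the condition numbers of the constraint and the objective satisfy $\kappa_E<\kappa_f/2$. We determine the exact optimal rate, for all $\kappa_f$ and $\kappa_E$, under the sector condition on which that design rests. With one gradient and one pair of matrix-vector products per iteration, the rate of gradient descent is attainable if and only if $\kappa_E\le\kappa_f$. Beyond this threshold, the optimal rate solves a cubic equation and is approximately $1-2/\sqrt{\kappa_f\kappa_E}$. It is attained by an explicit single-loop algorithm that needs no convexity and also handles inequality and other convex constraints. For equality constraints, we find the optimal rate for every number of products per gradient. The matching lower bounds hold for all deterministic first-order algorithms.

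## I. Introduction

A convergence guarantee describes one algorithm. To learn whether further design effort can pay off, it has to be compared with a limit that applies to every algorithm with the same cost per iteration. For constrained problems, such limits are usually known only up to constant factors in the iteration count. They therefore cannot identify the point at which a constraint starts to slow down convergence.

The systems viewpoint treats an algorithm as a linear system in feedback with a gradient [1]. The basic model for the gradient is a sector bound around the solution. This model includes smooth strongly convex functions as well as nonconvex ones. Without constraints, gradient descent converges on this class at the rate $\rho_0=(\kappa_f-1)/(\kappa_f+1)$, and no better rate can be certified for a linear time-invariant method [2]. Gradient descent is also optimal among first-order methods on a related nonconvex class [3].

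Using the interpolation framework of [4], Ozaslan, Wu, Chen, Georgiou, and Jovanović [5] showed that a single-loop algorithm retains the rate $\rho_0$ under linear equality constraints if $\kappa_E<\kappa_f/2$. Their theorem is stated for strongly convex functions, and its derivation uses only the sector bound. They left three directions open: weakening the restriction on $\kappa_E$, finding the performance limits, and treating more general constraints. The follow-up [6] obtains the rate $\max\{\rho_0,(1-1/\kappa_E)^\ell\}$, where $\ell$ sets the number of matrix-vector products per iteration. In distributed optimization, the rate $\rho_0$ has been reached by repeated communication [7], and exact rates have been found for two gradient-tracking methods [8].

For smooth strongly convex objectives, the optimal number of products is of order $\sqrt{\kappa_f\kappa_E}\log(1/\epsilon)$ [9], [10]. This order is attained by methods with inner iterations [10], [11] and by the single-loop methods of [12], which also allow inequality constraints. These results rely on convexity, and their upper and lower bounds differ by constant factors.

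In this paper, we address all three directions of [5] for sector-bounded gradients. We give a new solution of its interpolation problem that is valid for every $\kappa_E$. We realize this solution so that convex constraints can be added without changing the rate. We then prove that no deterministic algorithm has a better rate, even if it is nonlinear or time-varying. For equality constraints, the result covers every $\ell$ and gives the exact trade-off between gradients and matrix-vector products.

Section II specifies the problems and the algorithms. Section III contains the synthesis and the main results. Section IV compares the guarantees with earlier ones, and Section V concludes. The lower bound is proved in the Appendix.

## II. Problem formulation and admissible algorithms

We study the problem

$$
\operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad Ex\in C, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $E\in\mathbb R^{d\times n}$. We write $\mathcal R(E)$ for the range of $E$ and $\Pi_C$ for the Euclidean projection onto $C$.

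**Assumption 1.** The nonzero eigenvalues of $E^\top E$ lie in $[1/\kappa_E,1]$. The set $C$ is a nonempty closed convex subset of $\mathcal R(E)$.

The upper bound on the eigenvalues is a normalization. The assumption covers every consistent system $Ex=q$, regardless of rank. If $E$ has full row rank, it covers every nonempty closed convex $C$, and hence inequality and conic constraints. The positive semidefinite constraint matrix of [5] corresponds to our $E^\top E$, so $\kappa_E$ has the same meaning in both papers.

**Assumption 2.** The function $f$ is continuously differentiable. For given $0<m<L$, problem (1) has a solution $x^\star$ such that

$$
\Big\|\nabla f(x)-\nabla f(x^\star)-\tfrac{L+m}{2}(x-x^\star)\Big\|\le\tfrac{L-m}{2}\|x-x^\star\|\qquad\text{for all }x. \tag{2}
$$

We set $\kappa_f=L/m$ and $\rho_0=(L-m)/(L+m)$. Every $m$-strongly convex function with an $L$-Lipschitz gradient satisfies the sector bound (2); see [1]. Integrating (2) along a segment gives

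$$
f(x)\ge f(x^\star)+\langle\nabla f(x^\star),x-x^\star\rangle+\tfrac m2\|x-x^\star\|^2, \tag{3}
$$

so the solution is unique.

### A. Algorithm representation

For an integer $\ell\ge1$, let $\mathcal A_\ell$ be the following class of deterministic algorithms.

- The algorithm knows $m$, $L$, $\kappa_E$, $C$, the dimensions, and a starting point $x^0$.
- Each iteration evaluates $(f,\nabla f)$ at one point. It then computes at most $\ell$ products with $E$ and at most $\ell$ products with $E^\top$.
- Every query, and the estimate $x^k$ returned after $k$ iterations, is an arbitrary function of the earlier answers.

The single-loop methods considered in [5] have the budget $\ell=1$.

### B. Design specifications

*1) Explicitness.* The algorithm should belong to $\mathcal A_\ell$. Apart from its queries, it should use only linear combinations of vectors and $\Pi_C$.

*2) Optimality.* Its fixed point should solve (1). At $x^\star$ the gradient is orthogonal to the null space of $E$, and every $w\in C$ is the image of a feasible point. Hence there is $y^\star\in\mathcal R(E)$ with

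$$
\nabla f(x^\star)=-mE^\top y^\star,\qquad \langle y^\star,w-Ex^\star\rangle\le0\quad\text{for all }w\in C. \tag{4}
$$

*3) Linear convergence.* We seek the smallest $\rho$ for which

$$
\|x^k-x^\star\|\le M\rho^k D_0,\qquad D_0:=\|x^0-x^\star\|+\|\nabla f(x^\star)\|/m, \tag{5}
$$

holds with $M$ independent of $k$, the instance, and the dimensions. The second term of $D_0$ accounts for the unknown multiplier.

## III. Optimal algorithm synthesis

In Sections III-A to III-C we take $\ell=1$ and write $\chi$ in place of $\kappa_E$. Section III-D applies the same construction to a preconditioned matrix.

### A. From design specifications to interpolation

Let $C=\{0\}$. Consider an algorithm whose transfer function from gradients to iterates is $h(z,\sigma)$ on the eigenspace of $E^\top E$ with eigenvalue $\sigma$. Put $\bar h=(1-Lh)/(1-mh)$. In [5], the specifications are translated into the following conditions for $\sigma\in\{0\}\cup[1/\chi,1]$:

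$$
\begin{gathered}
\bar h(\infty,\sigma)=1,\qquad \bar h(1,0)=\kappa_f,\qquad \bar h(1,\sigma)=1\ \text{ for }\sigma>0,\\
\bar h(\cdot,\sigma)\text{ is analytic with positive real part on }|z|>\rho .
\end{gathered}\tag{6}
$$

We use (6) to find the algorithm. Its convergence is then proved directly.

### B. Solution of the interpolation problem

Let $\rho_\star(\chi)$ be the smallest $\rho\in[\rho_0,1)$ such that

$$
(\chi-1)(1-\rho)^2\le4\rho\eta,\qquad\text{where}\quad \eta:=\frac{\rho(1-\rho_0)}{\rho+\rho_0}. \tag{7}
$$

**Lemma 1.** Write $\rho_\star(\chi)=(R-1)/(R+1)$. If $\chi\le\kappa_f$, then $R=\kappa_f$. If $\chi>\kappa_f$, then (7) holds with equality, $R$ is the unique solution in $(1,\infty)$ of

$$
(R-1)^2(R+1)=(\chi-1)(\kappa_fR-1), \tag{8}
$$

and $\sqrt{\kappa_f\chi}<R<\sqrt{\kappa_f\chi}+\tfrac12$.

*Proof.* The function $(1-\rho)^2(\rho+\rho_0)/\rho^2$ decreases strictly to zero on $(0,1)$. At $\rho=\rho_0$, inequality (7) reads $\chi\le\kappa_f$. This gives the two cases and uniqueness. Substituting $\rho=(R-1)/(R+1)$ turns (7) into

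$$
0\le(R-1)^2(R+1)-(\chi-1)(\kappa_fR-1)=R(R^2-R-\kappa_f\chi)+(\kappa_f-1)R+\chi .
$$

Let $\chi>\kappa_f$ and $s=\sqrt{\kappa_f\chi}<\chi$. At $R=s$ the right-hand side equals $(\kappa_f-1)(s-\chi)<0$. At $R=s+\frac12$ it equals $(\kappa_f-\frac54)R+\chi>\chi-R/4>0$. ∎

From now on, let $\rho=\rho_\star(\chi)$ and

$$
\gamma:=\frac{\rho-\rho_0}{2\rho_0}\ge0 .
$$

Direct substitution gives

$$
(1+\gamma)(1-\rho)+\gamma(1+\rho)=\frac{2\rho}{\kappa_f-1},\qquad 1-\eta=\frac{1+\rho}{2(1+\gamma)}. \tag{9}
$$

The construction in [5] first fixes $\bar h(\cdot,0)$ to be the transfer function of gradient descent. We design all channels together, in the Foster form of classical network synthesis. When $\chi>\kappa_f$, this adds a pole at $-\rho$ to the channel $\sigma=0$.

**Lemma 2.** Define

$$
\tau=4\rho\sigma-(1-\rho)^2(1-\sigma),\qquad p(z,\sigma)=(z-\rho)^2+\tau z,
$$

$$
c_2=\frac{(\kappa_f-1)\gamma(1+\rho)}{2\rho},\qquad c_3=\frac{(\kappa_f-1)(1-\rho^2)\sigma}{\tau},\qquad c_1=1-c_2-c_3 .
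$$

Then (6) is solved by

$$
\bar h(z,\sigma)=c_1\frac{z+\rho}{z-\rho}+c_2\frac{z-\rho}{z+\rho}+c_3\frac{z^2-\rho^2}{p(z,\sigma)}. \tag{10}
$$

*Proof.* By (9), $1-c_2=(\kappa_f-1)(1+\gamma)(1-\rho)/(2\rho)>0$. If $\sigma=0$, then $c_3=0$.

If $\sigma\in[1/\chi,1]$, then $1-\sigma\le(\chi-1)\sigma$, and (7) gives $4\rho\sigma(1-\eta)\le\tau\le4\rho$. With (9), this yields $0<c_3\le1-c_2$. It also shows that the roots of $p$ have the form $\rho e^{\pm i\vartheta}$. The last fraction in (10) is then the average of the two functions $(z+\rho e^{\pm i\vartheta})/(z-\rho e^{\pm i\vartheta})$. In both cases, $\bar h$ is a convex combination of analytic functions with positive real part on $|z|>\rho$.

The identity $(z-\rho)^2/p=1-\tau z/p$ gives $\bar h=1+(\kappa_f-1)\mathcal K$, where

$$
\mathcal K(z,\sigma)=(1+\gamma)\frac{1-\rho}{z-\rho}-\gamma\frac{1+\rho}{z+\rho}-\frac{(1+\rho)\sigma z(z+\rho)}{p(z,\sigma)}\cdot\frac{1-\rho}{z-\rho}. \tag{11}
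$$

Thus $\mathcal K(\infty,\sigma)=0$ and $\mathcal K(1,0)=1$. Since $p(1,\sigma)=(1+\rho)^2\sigma$, we also have $\mathcal K(1,\sigma)=0$ for $\sigma>0$. ∎

### C. From the transfer function to an algorithm

The function $\mathcal K$ maps $u=x-\nabla f(x)/m$ to $x$. We realize its first two terms with states $a$ and $b$. For the third term we use two dual states $\psi$ and $y$, together with the identity $p=(z+\rho)^2-(1+\rho)^2(1-\sigma)z$. Inserting a projection into the dual update gives

$$
\begin{aligned}
x^k&=(1+\gamma)a^k-\gamma b^k-E^\top y^k\\
u^k&=x^k-\nabla f(x^k)/m\\
a^{k+1}&=\rho a^k+(1-\rho)u^k\\
b^{k+1}&=-\rho b^k+(1+\rho)u^k\\
\psi^{k+1}&=-\rho\psi^k+(1+\rho)y^k\\
v^k&=\psi^{k+1}+E\big(a^{k+1}-E^\top\psi^{k+1}\big)-\tfrac{2\rho}{1+\rho}\,y^k\\
y^{k+1}&=\rho y^k+(1+\rho)\big(v^k-\Pi_C(v^k)\big),
\end{aligned}\tag{12}
$$

with $a^0=b^0=x^0$ and $\psi^0=y^0=0$. For $C=\{0\}$, this is a realization of (11).

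The vector $E^\top\psi^{k+1}$ is a combination of the stored vectors $E^\top\psi^k$ and $E^\top y^k$. An iteration therefore takes one gradient, one product with $E$, one projection, and the product $E^\top y^{k+1}$. In particular, (12) belongs to $\mathcal A_1$.

Let $w^k=\Pi_C(v^k)$. By (4), the recursion has a fixed point with $x=x^\star$ and

$$
a=b=u=x^\star+E^\top y^\star,\qquad \psi=y=y^\star,\qquad v=Ex^\star+\tfrac{1-\rho}{1+\rho}y^\star,\qquad w=Ex^\star .
$$

A tilde denotes the deviation from this fixed point. Put $P=I-EE^\top\succeq0$ and $\|y\|_P^2=\langle Py,y\rangle$, and define

$$
V=\|\tilde y\|^2-(1+\rho)\langle P\tilde\psi+E\tilde a,\tilde y\rangle+\rho\|\tilde\psi\|_P^2+\tfrac{(1+\gamma)(1+\rho)}2\|\tilde a\|^2+\tfrac{\gamma(1-\rho)}2\|\tilde b\|^2. \tag{13}
$$

**Proposition 1.** Under Assumptions 1 and 2, the iterates of (12) satisfy

$$
V^{k+1}\le\rho^2V^k,\qquad \|x^k-x^\star\|^2\le\frac{4\rho}{(\kappa_f-1)(1-\rho^2)}\,V^k .
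$$

*Proof.* We omit the index $k$, mark the next iterate by $+$, and write $\mathcal D[Q]=Q^+-\rho^2Q$. The last two lines of (12) give

$$
\tilde y^++\rho\tilde y=(1+\rho)\big(P\tilde\psi^++E\tilde a^+-\tilde w\big).
$$

Together with the other updates, this yields

$$
\begin{aligned}
\mathcal D\big[\|\tilde y\|^2\big]&=(1+\rho)\langle P\tilde\psi^++E\tilde a^+-\tilde w,\ \tilde y^+-\rho\tilde y\rangle,\\
\mathcal D\big[\langle P\tilde\psi+E\tilde a,\tilde y\rangle\big]&=\langle P\tilde\psi^++E\tilde a^+,\ \tilde y^+-\rho\tilde y\rangle+\rho\langle P(\tilde\psi^+-\rho\tilde\psi),\tilde y\rangle+\rho(1-\rho)\langle\tilde u,E^\top\tilde y\rangle,\\
\mathcal D\big[\|\tilde\psi\|_P^2\big]&=(1+\rho)\langle P(\tilde\psi^+-\rho\tilde\psi),\tilde y\rangle,\\
\mathcal D\big[\|\tilde a\|^2\big]&=2\rho(1-\rho)\langle\tilde u,\tilde a\rangle+(1-\rho)^2\|\tilde u\|^2,\\
\mathcal D\big[\|\tilde b\|^2\big]&=-2\rho(1+\rho)\langle\tilde u,\tilde b\rangle+(1+\rho)^2\|\tilde u\|^2 .
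\end{aligned}
$$

Adding these with the weights in (13) and using (9), we obtain

$$
\mathcal D[V]=\rho(1-\rho^2)\Big(\langle\tilde u,\tilde x\rangle+\frac{\|\tilde u\|^2}{\kappa_f-1}\Big)-(1+\rho)^2\langle\tilde w,\tilde v-\tilde w\rangle. \tag{14}
$$

The sector bound (2) reads $\|\tilde u+\frac{\kappa_f-1}2\tilde x\|\le\frac{\kappa_f-1}2\|\tilde x\|$, so the first term in (14) is nonpositive. Firm nonexpansiveness of $\Pi_C$ gives $\langle\tilde w,\tilde v-\tilde w\rangle\ge0$. Hence $V^+\le\rho^2V$.

For the second claim, we complete squares, using $\|\tilde y\|^2=\|\tilde y\|_P^2+\|E^\top\tilde y\|^2$ and (9):

$$
\begin{aligned}
V={}&\frac{1+\rho}{2(1+\gamma)}\big\|(1+\gamma)\tilde a-E^\top\tilde y\big\|^2+\frac{\gamma(1-\rho)}2\|\tilde b\|^2+\rho\Big\|\tilde\psi-\frac{1+\rho}{2\rho}\tilde y\Big\|_P^2\\
&+\eta\|E^\top\tilde y\|^2-\frac{(1-\rho)^2}{4\rho}\|\tilde y\|_P^2 .
\end{aligned}
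$$

Because $C\subset\mathcal R(E)$, the vectors $\psi^k$, $v^k$, $w^k$, and $y^k$ remain in $\mathcal R(E)$. Therefore $\|\tilde y\|_P^2\le(\chi-1)\|E^\top\tilde y\|^2$, and the second line is nonnegative by (7).

Finally, $\tilde x=[(1+\gamma)\tilde a-E^\top\tilde y]-\gamma\tilde b$. The Cauchy–Schwarz inequality and (9) give

$$
\|\tilde x\|^2\le\Big(\frac{2(1+\gamma)}{1+\rho}+\frac{2\gamma}{1-\rho}\Big)V=\frac{4\rho}{(\kappa_f-1)(1-\rho^2)}\,V .\qquad∎
$$

### D. Several products per iteration

For $C=\{q\}$, we spend additional products on Chebyshev preconditioning, as in [9], [10]. For $\kappa_E>1$, define $\theta>0$ and $\chi_\ell$ by

$$
\cosh\theta=\frac{\kappa_E+1}{\kappa_E-1},\qquad \chi_\ell=\frac{\cosh\ell\theta+1}{\cosh\ell\theta-1}. \tag{15}
$$

Note that $\chi_1=\kappa_E$. Let $T_\ell$ be the Chebyshev polynomial of the first kind, and define the polynomial $\varphi$ of degree $\ell-1$ by

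$$
\sigma\varphi(\sigma)=\frac{\cosh\ell\theta-T_\ell\big(\frac{\kappa_E+1-2\kappa_E\sigma}{\kappa_E-1}\big)}{\cosh\ell\theta+1}.
$$

For $\kappa_E=1$, set $\chi_\ell=1$ and $\varphi=1$.

The map $\sigma\mapsto\sigma\varphi(\sigma)$ sends $[1/\kappa_E,1]$ into $[1/\chi_\ell,1]$. Hence $\Phi=\varphi(EE^\top)^{1/2}$ is well defined and invertible on $\mathcal R(E)$. The equivalent constraint $\Phi Ex=\Phi q$ satisfies Assumption 1 with $\chi_\ell$ in place of $\kappa_E$.

We apply (12) to this constraint and store only $Y=(\Phi E)^\top y$ and $\Psi=(\Phi E)^\top\psi$. The updates of $u$, $a$, and $b$ are unchanged, and the others become

$$
\begin{aligned}
x^k&=(1+\gamma)a^k-\gamma b^k-Y^k\\
\Psi^{k+1}&=-\rho\Psi^k+(1+\rho)Y^k\\
Y^{k+1}&=-\rho Y^k+(1+\rho)\Big[\Psi^{k+1}+\varphi(E^\top E)E^\top\big(E(a^{k+1}-\Psi^{k+1})-q\big)\Big].
\end{aligned}\tag{16}
$$

This algorithm belongs to $\mathcal A_\ell$ and does not compute $\Phi$.

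### E. The optimal rate

In the next two theorems, $\rho=\rho_\star(\chi_\ell)=(R-1)/(R+1)$, as given by Lemma 1.

**Theorem 1.** Let Assumptions 1 and 2 hold. Use algorithm (12) if $\ell=1$, or algorithm (16) if $C=\{q\}$ and $\ell$ is arbitrary. Then, for all $k\ge0$,

$$
\|x^k-x^\star\|\le\frac{\sqrt{\kappa_fR}}{\kappa_f-1}\,\rho^kD_0 .
$$

If $\chi_\ell\le\kappa_f$, then moreover

$$
\|x^k-x^\star\|^2\le\rho_0^{2k}\Big(\|x^0-x^\star\|^2+\frac{\|\nabla f(x^\star)\|^2}{mL}\Big).
$$

*Proof.* By Section III-D, it suffices to treat (12). Let $g=E^\top y^\star=-\nabla f(x^\star)/m$. Initially, $\tilde a=\tilde b=\tilde x^0-g$ and $\tilde\psi=\tilde y=-y^\star$. Substitution into (13) gives

$$
V^0=\tfrac{1+\rho}2\|\tilde x^0\|^2+\tfrac{1-\rho}2\|g\|^2+\gamma\|\tilde x^0-g\|^2\le(1+\gamma)D_0^2 .
$$

The first bound follows from Proposition 1, because $4\rho/(1-\rho^2)=R-1/R$ and $1+\gamma\le\kappa_f/(\kappa_f-1)$.

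If $\chi_\ell\le\kappa_f$, then $\rho=\rho_0$, $\gamma=0$, and the constant in Proposition 1 is $2/(1+\rho_0)$. The second bound follows from $(1-\rho_0)/(1+\rho_0)=m/L$. ∎

**Theorem 2.** Fix $0<m<L$, $\kappa_E\ge1$, and $\ell\ge1$. There is a constant $c>0$ with the following property. For every $k\ge0$, all sufficiently large $n$ and $d$, and every algorithm in $\mathcal A_\ell$ started at $x^0=0$, some instance with $C=\{0\}$ satisfies Assumptions 1 and 2 and

$$
\|x^k-x^\star\|\ge c\,\rho^kD_0>0 .
$$

*Proof.* The proof is given in the Appendix. ∎

Thus $\rho_\star(\chi_\ell)$ is the smallest rate for which (5) can hold on equality-constrained problems. For $\ell=1$, it is also the smallest rate on the whole class (1).

**Remark 1.** The rate $\rho_0$ is attainable exactly when $\chi_\ell\le\kappa_f$. For $\ell=1$ this means $\kappa_E\le\kappa_f$, which doubles the range in [5, Theorem 1] and cannot be enlarged. For equality constraints with $\kappa_E>1$, the necessary and sufficient budget is

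$$
\ell\ \ge\ \frac{\operatorname{artanh}(\kappa_f^{-1/2})}{\operatorname{artanh}(\kappa_E^{-1/2})}.
$$

**Remark 2.** The proof of Theorem 1 uses (2) only at the current iterate. It remains valid if $\nabla f(x^k)$ is replaced by any vector that satisfies the same inequality. Such vectors may come from inexact gradients or from a vector field that is not a gradient.

## IV. Comparison of convergence guarantees

Since $\log(1/\rho)\ge2/R$, the bound (5) reaches $\epsilon D_0$ within $\lceil(R/2)\log(M/\epsilon)\rceil$ iterations. Also, $\sqrt{\chi_\ell}=\coth(\ell\theta/2)\le1+\sqrt{\kappa_E}/\ell$. Lemma 1 therefore gives

$$
R=O\big(\max\{\kappa_f,\ \sqrt{\kappa_f\kappa_E}/\ell\}\big),
$$

compared with $O(\max\{\kappa_f,\kappa_E/\ell\})$ in [6]. If only the order of the total number of products is of interest, it can also be reached by adding a Chebyshev inner loop to [5]. Theorems 1 and 2 give the exact rate and attain it for every prescribed budget.

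The table lists $R=(1+\rho)/(1-\rho)$ for $\kappa_f=2000$, the value used in [5]. Smaller entries are better. They are evaluations of the guarantees, not simulations.

| $\kappa_E$ | $500$ | $2000$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Guarantee of [5] | $2000$ | none | none | none |
| Guarantee of [6], $\ell=1$ | $2000$ | $3999$ | $2.00\times10^4$ | $2.00\times10^6$ |
| Optimal value, $\ell=1$ | $2000$ | $2000$ | $4.47\times10^3$ | $4.47\times10^4$ |
| Least $\ell$ that gives $R=2000$ | $1$ | $1$ | $3$ | $23$ |

For $\kappa_E\ge\kappa_f$, Theorem 1 also improves on the single-loop guarantees of [12], which assume strong convexity. Theorems 2.3 and 2.4 there contract a Lyapunov function of squared-error type by $1-1/\Lambda$ per iteration, with $\Lambda\ge\sqrt{2\kappa_f\kappa_E}$. Proposition 1 gives $\Lambda=(R+1)^2/(4R)\approx\sqrt{\kappa_f\kappa_E}/4$.

For convex $f$ with $\kappa_E\ll\kappa_f$, the accelerated methods of [10]–[12] are faster than $\rho_0$. This does not conflict with Theorem 2, whose instances need not be convex.

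## V. Concluding remarks

We found the optimal linear rate for linearly constrained problems with sector-bounded gradients. With one pair of products per gradient, the constraint has no effect on this rate up to $\kappa_E=\kappa_f$. Beyond that point, its effect is given by (8). General convex constraints that satisfy Assumption 1 are no harder than equalities. For equality constraints and larger budgets, Chebyshev preconditioning of the same algorithm is exactly optimal.

Our results do not determine the exact rate for general $C$ with $\ell>1$. The lower bound does not cover randomized algorithms or fixed dimension.

## Appendix

We first build an affine vector field and a constraint matrix through which information spreads slowly. We then hide their coordinates from the algorithm and replace the vector field by a gradient. Chain constructions of this kind appear in [9], [13], and the adaptive choice of coordinates follows [14], [15]. Interpolation by local changes to a quadratic is used in [3]. The new ingredient is a chain whose solution decays at exactly the rate defined by (7).

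**Lemma 3.** Let $\rho=\rho_\star(\chi_\ell)$. There is $c'>0$ such that, for every $K\ge1$, one can find

- a matrix $E_0$ satisfying the spectral condition of Assumption 1;
- vectors $x^\circ$ and $g^\circ\in\mathcal R(E_0^\top)$ with $E_0x^\circ=0$;
- a square matrix $\Gamma$ with $\|\Gamma\|\le1$;
- subspaces $\mathcal X_{i,j}$ and $\mathcal Y_i$, for $0\le i\le K\ell$ and $1\le j\le K$, nondecreasing in each index,

for which the map $F(x)=g^\circ+\frac{L+m}2(I+\rho_0\Gamma)(x-x^\circ)$ has the following properties.

(a) $F(\mathcal X_{i,j})\subset\mathcal X_{i,j+1}$ for $j<K$.

(b) $E_0\mathcal X_{i,j}\subset\mathcal Y_{i+1}$ for $(j-1)\ell\le i<K\ell$, and $E_0^\top\mathcal Y_i\subset\mathcal X_{i,j}$ for $i\le j\ell$.

(c) Some unit vector $\nu\perp\mathcal X_{K\ell,K}$ satisfies $\Gamma\nu=0$ and

$$
\langle\nu,x^\circ\rangle\ge c'\rho^K\big(\|x^\circ\|+\|g^\circ\|/m\big)>0 .
$$

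*Proof.* Coordinate vectors $e_0,e_1,\dots$ are indexed from zero. Let $S$ be the shift on $\mathbb R^{K+1}$, with $Se_j=e_{j+1}$ for $j<K$ and $Se_K=0$.

*Case $\chi_\ell\le\kappa_f$.* Here $\rho=\rho_0$. Take $E_0=0$, $g^\circ=0$, $\Gamma=-S$, $x^\circ=(\rho_0^j)_{j=0}^K$, and $\nu=e_K$. Let $\mathcal Y_i=\{0\}$ and $\mathcal X_{i,j}=\operatorname{span}(e_0,\dots,e_{j-1})$. Then $F(0)$ is a multiple of $e_0$, and (a)–(c) hold with $c'=\sqrt{1-\rho_0^2}$.

*Case $\chi_\ell>\kappa_f$.* Now $\kappa_E>1$, and (7) holds with equality for $\chi=\chi_\ell$. For $\omega\in(0,1]$, define a sequence on $\mathbb Z$ by

$$
\zeta_{j\ell+i}(\omega)=\omega^j\,\frac{\sinh((\ell-i)\theta)+\omega\sinh(i\theta)}{\sinh\ell\theta},\qquad j\in\mathbb Z,\quad 0\le i\le\ell .
$$

The two definitions at each multiple of $\ell$ agree. Superadditivity of $\sinh$ gives $0<\zeta_{j\ell+i}(\omega)\le\omega^j$. The addition formulas give

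$$
2\cosh\theta\,\zeta_i(\omega)-\zeta_{i-1}(\omega)-\zeta_{i+1}(\omega)=
\begin{cases}\delta(\omega)\,\zeta_i(\omega),&\ell\mid i,\\ 0,&\text{otherwise,}\end{cases} \tag{17}
$$

where

$$
\delta(\omega)=\big(2\cosh\ell\theta-\omega-\omega^{-1}\big)\frac{\sinh\theta}{\sinh\ell\theta}.
$$

Put $\delta=\delta(1)>0$. By (15) and equality in (7),

$$
\frac{\delta(\rho)}{\delta}=1-\frac{(\chi_\ell-1)(1-\rho)^2}{4\rho}=1-\eta. \tag{18}
$$

Let $N=K\ell$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,N$ with off-diagonal entries $-1$ and diagonal entries $2\cosh\theta$, except that $J_{NN}=2\cosh\theta-\zeta_1(\rho)$. By Gershgorin's theorem, its spectrum lies in $[2\cosh\theta-2,\,2\cosh\theta+2]$. Define $Z:\mathbb R^{K+1}\to\mathbb R^{N+1}$ by $Ze_j=e_{j\ell}$.

The matrix $J-\delta ZZ^\top$ has nonpositive off-diagonal entries. By (17), it maps the positive vector $(\zeta_i(1))_{i=0}^N$ to the nonnegative vector

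$$
\zeta_{-1}(1)e_0+\big(\zeta_1(1)-\zeta_1(\rho)\big)e_N .
$$

Multiplying it on both sides by $\operatorname{diag}(\zeta_i(1))$ therefore gives a diagonally dominant matrix with nonnegative diagonal. Hence $J-\delta ZZ^\top\succeq0$, and we may set

$$
B=(J-\delta ZZ^\top)^{1/2},\qquad E_0=\frac{[\,B\ \ \sqrt\delta Z\,]}{\sqrt{2\cosh\theta+2}},\qquad \Gamma=\operatorname{diag}(-I,S).
$$

The spectrum of $E_0E_0^\top=J/(2\cosh\theta+2)$ lies in $[1/\kappa_E,1]$.

Write $\zeta=(\zeta_i(\rho))_{i=0}^N$, so that $Z^\top\zeta=(\rho^j)_{j=0}^K$. Define

$$
x^\circ=\Big(B\zeta,\ \ \eta\sqrt\delta\,Z^\top\zeta-\frac{\zeta_{-1}(\rho)}{\sqrt\delta}\,e_0\Big),\qquad g^\circ=m\big(B\zeta,\ \sqrt\delta\,Z^\top\zeta\big)\in\mathcal R(E_0^\top).
$$

Equations (17) and (18), together with $\zeta_{N+1}(\rho)=\zeta_1(\rho)\zeta_N(\rho)$, give

$$
J\zeta=(1-\eta)\delta ZZ^\top\zeta+\zeta_{-1}(\rho)e_0 .
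$$

This is the equation $E_0x^\circ=0$.

Now let

$$
\mathcal Y_i=\operatorname{span}(e_0,\dots,e_{i-1}),\qquad \mathcal X_{i,j}=B\mathcal Y_i\times\operatorname{span}(e_0,\dots,e_{j-1}).
$$

Property (b) holds because $B^2$ is tridiagonal and $Ze_j=e_{j\ell}$.

For (a), note that $\frac{L+m}2(1-\rho_0)=m$, so the first block of $F(0)$ vanishes. For $j\ge2$, entry $j$ of its second block is

$$
\sqrt\delta\,\rho^{j-1}\Big(m\rho-\tfrac{L+m}2\,\eta(\rho+\rho_0)\Big)=0 .
$$

Thus $F(0)\in\{0\}\times\operatorname{span}(e_0,e_1)$. Since $\Gamma\mathcal X_{i,j}\subset\mathcal X_{i,j+1}$, property (a) follows.

For (c), take $\nu=(0,e_K)$, so that $\langle\nu,x^\circ\rangle=\eta\sqrt\delta\,\rho^K$. The norms of $x^\circ$ and $g^\circ/m$ are bounded independently of $K$, because $\|\zeta\|^2\le\ell/(1-\rho^2)$ and $\|B\|^2\le2\cosh\theta+2$. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $K=k+1$, and let $E_0$ have size $d_0\times n_0$. Take $n\ge n_0+k(\ell+1)+1$ and $d\ge d_0+k\ell$. By adding unused queries, we may assume that each iteration computes exactly $\ell$ products with $E$.

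*Step 1: Hiding the coordinates.* We construct isometries $U:\mathbb R^{n_0}\to\mathbb R^n$ and $W:\mathbb R^{d_0}\to\mathbb R^d$ while the algorithm runs. Products are answered with $E=WE_0U^\top$. A query of the objective at $x$ is answered with the value and the vector

$$
\begin{aligned}
f_0(x)&=\langle g^\circ,U^\top x\rangle+\tfrac{L+m}4\big(\|x\|^2-2\langle x^\circ,U^\top x\rangle\big),\\
G(x)&=UF(U^\top x)+\tfrac{L+m}2\big(x-UU^\top x\big).
\end{aligned}
$$

At *stage* $(i,j)$, the map $U$ has been fixed on $\mathcal X_{i,j}$ and $W$ has been fixed on $\mathcal Y_i$. We begin at stage $(\ell,1)$ with arbitrary isometries on these subspaces. A query of the objective increases $j$ by one, and a product with $E$ increases $i$ by one. A product with $E^\top$ leaves the stage unchanged. All products then occur at stages with $(j-1)\ell\le i\le j\ell$, and the stage after $k$ iterations is $(K\ell,K)$.

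Whenever a subspace grows, we map an orthonormal basis of its new part to orthonormal vectors. We choose these vectors orthogonal to the existing image and to all queries made so far in that space, including the current one. At the end, we count $x^k$ as a further query and complete $U$ and $W$ by the same rule. The dimensions leave room for all these choices.

If $x$ is queried at stage $(i,j)$, then $U^\top x$ belongs to $\mathcal X_{i,j}$ and does not depend on later choices. The same holds for $W^\top y\in\mathcal Y_i$ when $y$ is a dual query. By (a) and (b), each answer is determined once the stage has been updated. All answers therefore agree with the final $U$ and $W$.

Set $x^\star=Ux^\circ$. Then $E$ satisfies Assumption 1, $Ex^\star=0$, and $Ug^\circ\in\mathcal R(E^\top)$. By (c), every primal query $x$, including $x^k$, satisfies

$$
\langle U\nu,\,x^\star-x\rangle=\langle\nu,x^\circ\rangle>0. \tag{19}
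$$

*Step 2: Constructing the objective.* We have $\nabla f_0(x)=Ug^\circ+\frac{L+m}2(x-x^\star)$. Let $\xi_1,\xi_2,\dots$ be the distinct points at which the objective was queried, and put

$$
r_i=G(\xi_i)-\nabla f_0(\xi_i)=\tfrac{L-m}2\,U\Gamma U^\top(\xi_i-x^\star).
$$

Since $\|\Gamma\|\le1$ and $\Gamma\nu=0$, equation (19) gives the strict inequality $\|r_i\|<\frac{L-m}2\|\xi_i-x^\star\|$. Choose $\varepsilon>0$ so small that the closed balls of radius $\varepsilon$ around the $\xi_i$ are disjoint and $\|r_i\|<\frac{L-m}2\|x-x^\star\|$ throughout the $i$th ball. None of these balls contains $x^\star$.

With $\beta(s)=(\max\{1-s^2,0\})^2$, define

$$
f(x)=f_0(x)+\sum_i\beta\big(\|x-\xi_i\|/\varepsilon\big)\,\langle r_i,x-\xi_i\rangle .
$$

This function is continuously differentiable, with $f(\xi_i)=f_0(\xi_i)$ and $\nabla f(\xi_i)=G(\xi_i)$. The algorithm thus produces the same run on $(f,E)$ as in Step 1.

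Let $x=\xi_i+\varepsilon so$, with $\|o\|=1$ and $0\le s\le1$. The gradient of the $i$th summand at $x$ is $(\beta(s)I+s\beta'(s)oo^\top)r_i$. The eigenvalues of this symmetric matrix are $(1-s^2)^2$ and $(1-s^2)(1-5s^2)$, and both lie in $[-1,1]$. Consequently,

$$
\|\nabla f(x)-\nabla f_0(x)\|\le\tfrac{L-m}2\|x-x^\star\|\qquad\text{for all }x .
$$

Since $\nabla f(x^\star)=Ug^\circ$, this is the sector bound (2). By (3) and $Ug^\circ\in\mathcal R(E^\top)$, the point $x^\star$ solves (1) with $C=\{0\}$. Assumption 2 therefore holds, and $D_0=\|x^\circ\|+\|g^\circ\|/m$.

Finally, (19) and (c) give

$$
\|x^k-x^\star\|\ge\langle\nu,x^\circ\rangle\ge c'\rho^{k+1}D_0>0 .
$$

This proves the theorem with $c=c'\rho$. ∎
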